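# The Worst-Case Loss of Source-Channel Separation for the Multiple-Access Relay Channel

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lossless transmission of two correlated memoryless sources over a memoryless multiple-access relay channel (MARC) is studied, with finite alphabets and with side information at the relay and at the destination. In separate coding, the transmitters and the relay compress their observations into bits, which a channel code delivers to the destination. This is known to be suboptimal. We ask how suboptimal it can be for given sources and side information, and answer with a single-letter formula for the supremum, over all MARCs, of the ratio between the source-channel rates of separate and joint coding. When the destination's side information is physically degraded with respect to the relay's, the formula reduces to a weighted form of Wyner's conditional common information. The reduced formula also holds for multiple-access broadcast relay channels (MABRCs) in which the two receivers have the same side information. When the relay has no side information, we obtain a necessary and sufficient condition, of less-noisy type, for separation to be optimal over every MARC.

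## I. Introduction

In the multiple-access relay channel (MARC), two transmitters reach one destination with the assistance of a relay [1]. When the relay must also decode, the network is called the multiple-access broadcast relay channel (MABRC). Murin, Dabora and Gündüz [2] studied both networks with correlated sources and with side information at the two receiving nodes. To motivate their joint source-channel schemes, they extended the multiple-access channel (MAC) example of Cover, El Gamal and Salehi [3] to a MARC on which separation needs about 5.7% more channel uses than uncoded transmission.

That example concerns one channel and involves no side information. In this paper we ask: *for given sources and side information, how much can separation lose over the worst channel, and how does the loss depend on which node holds the side information?* The two rates cannot simply be computed and compared, since no general single-letter expression is available for the joint rate or for the capacity region of the MARC. Nevertheless, their worst-case ratio has a single-letter expression.

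Sufficient conditions and necessary conditions for transmission over a given MARC are derived in [2], [4], [5]. Classes of channels over which separation is optimal are identified in [6], [7]. Conditions on the sources are given by Gündüz, Erkip, Goldsmith and Poor [8]: separation is optimal over every MAC if the sources are independent, or are independent given the receiver's side information.

The converses closest to ours are those of Lapidoth and Wigner's framework for the MAC, namely Lapidoth and Wigger [9], and of Güler, Gündüz and Yener [10]. They condition on a variable that makes the sources independent, as in Wyner's common information [11]. The same variables describe the nearly complete subgraphs of typicality graphs, as shown by Nazari et al. [12] using Ahlswede's wringing technique [13].

We use both of these ideas, as well as layered binning from secure source coding [14]–[16] and the dependence balance argument of [17]. Channels that erase their output unless the inputs pass a test have been used to exhibit other extremal gains, e.g., in [18].

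### Main Contributions

We first determine the worst-case loss of separation over MARCs, for any finite-alphabet sources and side information such that the destination does not already know the sources (Thm. 1). The proof consists of a lower bound on the weighted sum-capacities of any MARC that can carry the sources, and a family of channels that approach this bound.

Next, we evaluate the formula for degraded side information (Thm. 2). For the sources of the example in [2], the worst-case ratio is exactly $\log 3/(\log 3-2/3)\approx1.726$.

For a relay without side information, we then characterize the sources for which separation is optimal over *every* channel (Thm. 3). The criterion contains both conditions of [8] and is strictly weaker than their union. For instance, if the destination observes the sources of [2] through an erasure channel, the criterion holds if and only if the erasure probability is at most $1/3$.

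Finally, we determine the worst-case loss for MABRCs with common side information (Thm. 4).

Section II defines the model, and Section III expresses the rate of separation through weighted sums. Section IV contains the main results and their proofs. Section V discusses examples, and Section VI concludes.

## II. Notations and System Model

All alphabets are finite and logarithms are to base 2. Sequences are written in boldface. The $i$'th letter of $\mathbf x$ is $x(i)$, and $\mathbf x^{<i}$, $\mathbf x^{>i}$, $\mathbf x^{\ne i}$ denote the corresponding subsequences. The binary entropy function is $h$. For a triple $X=(X_1,X_2,X_3)$, the conditional total correlation is
$$\Gamma(X|Q)=\sum_{j=1}^3H(X_j|Q)-H(X|Q).$$
The Slepian-Wolf (SW) theorem, the MAC capacity theorem, the Csiszár sum identity and the support lemma are used as stated in [19].

Transmitter $j=1,2$ observes the source $S_j$, the relay observes $W_3$, and the destination observes $W$. The samples are i.i.d. according to $p(s_1,s_2,w_3,w)$. We write
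$$S=(S_1,S_2),\qquad Z=(Z_1,Z_2,Z_3)=(S_1,S_2,W_3),$$
and assume throughout that $H(S|W)>0$.

A MARC $\mathcal N$ is a memoryless channel $p(y,y_3|x_1,x_2,x_3)$. An $(m,n)$ code sends $m$ source samples in $n$ channel uses. Transmitter $j$ sends a function of $\mathbf S_j$. Each relay input is a function of $\mathbf W_3$ and of the relay's past outputs. The destination estimates $\mathbf S$ from $(\mathbf Y,\mathbf W)$.

The *joint rate* $\kappa_J(\mathcal N)$ is the infimum of $\limsup n/m$ over sequences of codes with $m\to\infty$ and vanishing error probability. It is positive by Fano's inequality.

Separation is understood in the classical, or informational, sense [8]. It is described by two regions in $\mathbb R_+^3$:

- $\mathcal R$ is the closure of the set of rates at which $S_1$, $S_2$ and $W_3$ can be compressed separately so that a decoder holding $W$ recovers $S$.
- $\mathcal C(\mathcal N)$ is the capacity region, under average error probability, for three independent messages sent to the destination by the two transmitters and the relay. The relay may also forward what it receives, in any causal manner.

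The *rate of separation* and the *worst-case loss* are
$$\kappa_S(\mathcal N)=\inf\{\kappa>0:\ \mathcal R\cap\kappa\,\mathcal C(\mathcal N)\neq\emptyset\},\qquad
\Pi=\sup_{\mathcal N}\frac{\kappa_S(\mathcal N)}{\kappa_J(\mathcal N)}. \tag{1}$$
Suprema and infima over channels range over those with $\kappa_J<\infty$. We set $\inf\emptyset=\infty$, $0/0=0$, and $a/0=\infty$ for $a>0$.

For the MABRC we consider the case $W_3=W$. The relay must now also recover $\mathbf S$. In (1), $\mathcal R$ is replaced by the SW region of $(S_1,S_2)$ given $W$, and $\mathcal C$ by the capacity region for two messages decoded at both receivers. The resulting loss is denoted by $\Pi_B$.

## III. The Rate of Separation for MARCs

For a weight vector $\mu\in\mathbb R_+^3$, let
$$\sigma(\mu)=\inf_{R\in\mathcal R}\mu\cdot R,\qquad c_{\mathcal N}(\mu)=\max_{R\in\mathcal C(\mathcal N)}\mu\cdot R.$$
The region $\mathcal C(\mathcal N)$ is compact and convex, while $\mathcal R$ is closed, convex and upward closed. By the separating hyperplane theorem, $\mathcal R$ and $\kappa\,\mathcal C(\mathcal N)$ are disjoint exactly when $\kappa c_{\mathcal N}(\mu)<\sigma(\mu)$ for some $\mu\in\mathbb R_+^3$. Therefore
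$$\kappa_S(\mathcal N)=\sup_\mu\frac{\sigma(\mu)}{c_{\mathcal N}(\mu)}. \tag{2}$$

The region $\mathcal R$ is the known one-helper region [20], [21]. We record it in the form needed here.

**Proposition 1.** $R\in\mathcal R$ if and only if there is a variable $A$, with $A-W_3-(S,W)$ and $|\mathcal A|\le|\mathcal W_3|+3$, such that for every $B\subseteq\{1,2\}$,
$$\sum_{j\in B}R_j\ge H(S_B|S_{B^c},A,W), \tag{3a}$$
$$R_3+\sum_{j\in B}R_j\ge H(S_B|S_{B^c},W)+I(A;W_3|S,W). \tag{3b}$$

*Proof:* These are the quantize-and-bin conditions of [20] for the descriptions $S_1,S_2,A$, with $W$ available at the decoder.

For the converse, let $M_1,M_2,M_3$ be the messages and put $A(i)=(M_3,\mathbf S^{\ne i},\mathbf W^{\ne i})$. By Fano's inequality,
$$H(M_B)\ge H(\mathbf S_B|\mathbf S_{B^c},M_3,\mathbf W)-o(m),$$
$$H(M_B,M_3)\ge mH(S_B|S_{B^c},W)+I(M_3;\mathbf W_3|\mathbf S,\mathbf W)-o(m).$$
The conditional entropy in the first line is at least $\sum_iH(S_B(i)|S_{B^c}(i),A(i),W(i))$. The mutual information in the second line is at least $\sum_iI(A(i);W_3(i)|S(i),W(i))$. Time sharing and the support lemma complete the proof. ∎

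Let $\sigma_0(\mu_1,\mu_2)$ be the minimal weighted sum over the SW region. For $\mu_1\ge\mu_2$,
$$\sigma_0(\mu_1,\mu_2)=\mu_2H(S|W)+(\mu_1-\mu_2)H(S_1|S_2,W),$$
and symmetrically otherwise. Proposition 1 implies
$$\sigma(\mu)\le\sigma_0(\mu_1,\mu_2),\ \text{ with equality if }\mu_3\ge\max(\mu_1,\mu_2)\text{ or if }W_3\text{ is constant}. \tag{4}$$
The inequality follows by taking $A$ constant and $R_3=0$. The first equality case follows from (3b), and the second from (3a).

## IV. The Worst-Case Loss for MARCs and MABRCs

Given $\mu$, order the nodes so that $\mu_{\pi_1}\le\mu_{\pi_2}\le\mu_{\pi_3}$, and define
$$\lambda_1=\mu_{\pi_1},\qquad\lambda_2=\mu_{\pi_2}-\mu_{\pi_1},\qquad\lambda_3=\mu_{\pi_3}-\mu_{\pi_2},$$
$$G_1=\text{constant},\qquad G_2=Z_{\pi_1},\qquad G_3=(Z_{\pi_1},Z_{\pi_2}).$$
Ties may be broken arbitrarily. Note that $\mu\cdot R=\sum_k\lambda_k\sum_{j\ge k}R_{\pi_j}$.

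We use two families of auxiliary variables.

- $\mathscr U$ consists of all $U$ such that $S_1,S_2,W_3$ are mutually independent given $U$.
- $\mathscr T$ consists of all $T=(T_1,T_2,T_3)$ such that $T_1$ is a function of $T_2$, and $T_2$ is a function of $T_3$. We also set $T_4=(T_3,S)$.

The joint distribution always factors as $p(z,w)p(u|z)p(t|z)$. The kernel $p(t|z)$ is defined on all of $\mathcal Z=\mathcal S_1\times\mathcal S_2\times\mathcal W_3$. Let
$$F_\mu(U,T)=\sum_{k=1}^3\lambda_k\big[I(Z;T_k|U,G_k)+I(Z;T_4|T_k,W)\big],$$
$$\Phi(\mu)=\sup_{U\in\mathscr U}\ \inf_{T\in\mathscr T}F_\mu(U,T). \tag{5}$$

**Theorem 1.** For sources and side information as defined in Section II, and for every $\mu\in\mathbb R_+^3$,
$$\inf_{\mathcal N}\ \kappa_J(\mathcal N)\,c_{\mathcal N}(\mu)=\Phi(\mu). \tag{6}$$
Consequently, the worst-case loss of separation over MARCs is
$$\Pi=\sup_{\mu\in\mathbb R_+^3}\frac{\sigma(\mu)}{\Phi(\mu)}. \tag{7}$$

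The proof uses two lemmas. Fix $\mu$. For a p.m.f. $q$ on $\mathcal Z$, let $I_q$ denote mutual information under $q(z)p(t|z)$, and put
$$\varphi_T(q)=\sum_k\lambda_kI_q(Z;T_k|G_k),\qquad\psi_T=\sum_k\lambda_kI(Z;T_4|T_k,W).$$
Then $F_\mu(U,T)=\mathbb E\,\varphi_T(p_{Z|U})+\psi_T$. Choosing $U\in\mathscr U$ is the same as writing $p_Z$ as a finite mixture of product p.m.f.s. Let
$$\varphi_T^*=\sup_{U\in\mathscr U}\mathbb E\,\varphi_T(p_{Z|U}).$$

**Lemma 1.** $\Phi(\mu)=\inf_{T\in\mathscr T}(\varphi_T^*+\psi_T)$.

*Proof:* The inequality "$\le$" is immediate. For the other direction, let $\mathcal Q_N$ be the finite set of product p.m.f.s whose marginal probabilities are multiples of $1/N$. The probability vectors $\nu$ on $\mathcal Q_N$ with mean $p_Z$ form a polytope. It is nonempty because $\mathcal Q_N$ contains the point masses.

The vectors $(\varphi_T(q)+\psi_T)_{q\in\mathcal Q_N}$, $T\in\mathscr T$, form a bounded set. This set is convex, since we may select between two choices of $T$ by an independent coin that is included in $T_1$. The bilinear minimax theorem gives
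$$\Phi(\mu)\ge\max_\nu\inf_T\ (\mathbb E_\nu\varphi_T+\psi_T)=\inf_T\max_\nu\ (\mathbb E_\nu\varphi_T+\psi_T).$$

Every p.m.f. is a mixture of p.m.f.s obtained by rounding its entries to adjacent multiples of $1/N$. Rounding the three marginals independently expresses each product p.m.f. as a mixture of members of $\mathcal Q_N$ at distance $O(1/N)$ from it.

Moreover, $I_q(Z;T_k|G_k)=H_q(Z|G_k)-H_q(Z|T_k,G_k)$, and a conditional entropy of $Z$ has a modulus of continuity that depends only on $|\mathcal Z|$ [22]. Hence $\max_\nu\mathbb E_\nu\varphi_T\ge\varphi_T^*-\epsilon_N$, where $\epsilon_N\to0$ uniformly in $T$. Let $N\to\infty$. ∎

Call a sequence in $\mathcal Z^\ell$ *typical* if its empirical distribution is within $\ell^{-1/3}$ of $p_Z$ in total variation. The next lemma is a form of wringing; compare [12], [13].

**Lemma 2.** Fix $T\in\mathscr T$. Along a sequence $\ell\to\infty$, let $(Q,\mathbf X)$ be random variables such that $\mathbf X\in\mathcal Z^\ell$ is typical with probability one and $\Gamma(\mathbf X|Q)=o(\ell)$. Let $\mathbf T$ be the output of the memoryless channel $p(t|z)$ with input $\mathbf X$, and let $\mathbf G_k$ consist of the components of $\mathbf X$ that correspond to $G_k$. Then
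$$\sum_k\lambda_kI(\mathbf X;\mathbf T_k|\mathbf G_k,Q)\le\ell\varphi_T^*+o(\ell).$$

*Proof:* Choose integers $r=o(\ell)$ with $\Gamma(\mathbf X|Q)=o(r)$. Let $J_1,\dots,J_r$ be uniform on $\{1,\dots,\ell\}$, independent of each other and of everything else. Put
$$K_s=(Q,J_1,X(J_1),\dots,J_s,X(J_s)).$$
By the chain rule, and since conditioning reduces entropy,
$$\Gamma(\mathbf X|K_s)\ge\Gamma(X(J_{s+1})|K_s,J_{s+1})+\Gamma(\mathbf X|K_{s+1}).$$
Summing over $0\le s<r$, we find an $s$ for which $K=K_s$ and $J=J_{s+1}$ satisfy $\Gamma(X(J)|K,J)\le\Gamma(\mathbf X|Q)/r\to0$. Since $K$ reveals at most $r$ letters and the channel $p(t|z)$ is memoryless,
$$\begin{aligned}
I(\mathbf X;\mathbf T_k|\mathbf G_k,Q)&\le r\log|\mathcal Z|+I(\mathbf X;\mathbf T_k|\mathbf G_k,K)\\
&\le r\log|\mathcal Z|+\ell\,I(X(J);T_k(J)|G_k(J),K,J).
\end{aligned}$$
The weighted sum is thus at most $\ell\,\mathbb E\varphi_T(q_\ell)+o(\ell)$, where the random p.m.f. $q_\ell$ is the law of $X(J)$ given $(K,J)$.

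Take a subsequence along which $\mathbb E\varphi_T(q_\ell)$ tends to its limit superior and the law of $q_\ell$ converges weakly to some $\nu$. By typicality, $\nu$ has mean $p_Z$. Total correlation is continuous and vanishes only at product p.m.f.s, so $\nu$ is concentrated on these.

Therefore $\int(q,\varphi_T(q))\,d\nu$ lies in the convex hull of the compact set $\{(q,\varphi_T(q)):q\text{ product}\}$. By Carathéodory's theorem it is a finite mixture of points of this set. Hence $\int\varphi_T\,d\nu\le\varphi_T^*$. ∎

*Proof of Theorem 1:* Equation (7) follows from (2) and (6) by exchanging two suprema. Step 1 proves "$\ge$" in (6), and Steps 2–4 prove "$\le$".

*1) Lower bound for every channel:* Fix $U\in\mathscr U$ and a sequence of $(m,n)$ codes for $\mathcal N$ with vanishing error probability. The encoders of one code, including that of the relay, define a three-user MAC $p(\mathbf y|\mathbf z_1,\mathbf z_2,\mathbf z_3)$. Restarting the encoders every $n$ channel uses gives memoryless uses of this MAC.

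Generate $\mathbf U$ from $\mathbf Z$ letter by letter. The three inputs are independent given $\mathbf U$, so $\mathbf U$ can serve as a time-sharing variable. Write $V_k=(U,G_k)$. Successive decoding in the order $\pi_1,\pi_2,\pi_3$ shows that
$$n\,c_{\mathcal N}(\mu)\ge\sum_k\lambda_kI(\mathbf Z;\mathbf Y|\mathbf V_k). \tag{8}$$
The Markov chain $\mathbf Y-\mathbf Z-(\mathbf U,\mathbf W)$ gives
$$I(\mathbf Z;\mathbf Y|\mathbf V_k)=I(\mathbf Z;\mathbf Y|\mathbf W)+I(\mathbf W;\mathbf Y)-I(\mathbf V_k;\mathbf Y). \tag{9}$$

Define $T_k(i)=(\mathbf Y,\mathbf W^{<i},\mathbf V_k^{>i})$ for $k=1,2,3$. These variables are nested, and $T_3(i)-Z(i)-(U(i),W(i))$ is a Markov chain. By the Csiszár sum identity and the independence of the samples,
$$I(\mathbf W;\mathbf Y)-I(\mathbf V_k;\mathbf Y)=\sum_i\big[I(T_k(i);W(i))-I(T_k(i);V_k(i))\big]. \tag{10}$$
By Fano's inequality,
$$\begin{aligned}
I(\mathbf Z;\mathbf Y|\mathbf W)+o(m)&\ge I(\mathbf Z,\mathbf U;\mathbf Y,\mathbf S|\mathbf W)\\
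&=\sum_iI\big(Z(i),U(i);\mathbf Y,\mathbf S,\mathbf W^{\ne i},\mathbf Z^{>i},\mathbf U^{>i}\,\big|\,W(i)\big)\\
&\ge\sum_iI\big(Z(i);T_3(i),S(i)\,\big|\,W(i)\big).
\end{aligned}\tag{11}$$

Choose the index $i$ uniformly and append it to each $T_k(i)$. This defines a single $T\in\mathscr T$ for which (9)–(11) give, for all three values of $k$,
$$\begin{aligned}
\tfrac1mI(\mathbf Z;\mathbf Y|\mathbf V_k)+o(1)&\ge I(Z;T_4|W)+I(T_k;W)-I(T_k;V_k)\\
&=I(Z;T_4|T_k,W)+I(Z;T_k|V_k).
\end{aligned}$$
The equality holds because $I(Z;T_k|W)+I(T_k;W)$ and $I(Z;T_k|V_k)+I(T_k;V_k)$ both equal $I(Z;T_k)$. Substituting in (8) yields $\kappa_J(\mathcal N)c_{\mathcal N}(\mu)\ge\inf_TF_\mu(U,T)$ for every $U\in\mathscr U$.

*2) Channel construction:* Fix $T\in\mathscr T$, and let $(\mathbf Z,\mathbf W,\mathbf T)$ be i.i.d. of length $\ell$. Let $T_0$ be constant. Applying the SW theorem to each layer in turn gives bin indices $L_k$, $k=1,\dots,4$, with two properties:

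- $L_k$ is a function of $\mathbf T_k$ and consists of $\ell H(T_k|T_{k-1},W)+o(\ell)$ bits.
- $\mathbf T_4$ can be decoded from $L=(L_1,\dots,L_4)$ and $\mathbf W$ with error probability $\epsilon_\ell\to0$.

Let $\mathcal D_\ell$ be the set of typical $\mathbf z$ of positive probability for which the decoding error probability given $\mathbf Z=\mathbf z$ is at most $\sqrt{\epsilon_\ell}$. By Chebyshev's and Markov's inequalities, $\Pr(\mathbf Z\in\mathcal D_\ell)\to1$.

In one use of the channel $\mathcal N_\ell$, node $j=1,2,3$ inputs a block $\mathbf x_j\in\mathcal Z_j^\ell$. If $\mathbf x=(\mathbf x_1,\mathbf x_2,\mathbf x_3)\notin\mathcal D_\ell$, then $Y'$ is an erasure symbol. Otherwise the channel draws $\mathbf T$ from $\mathbf x$ through $p(t|z)$, computes the bin indices, and sets $Y'=L$.

In addition, each of the two transmitters has a noiseless link to the destination that carries $d$ bits per channel use. Here
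$$d=\lceil H(\mathbf S|Y',\mathbf W)\rceil+1,$$
with the entropy computed for $\mathbf X=\mathbf Z$. By Fano's inequality, $d=o(\ell)$. The output $Y$ consists of $Y'$ and the outputs of the two links. The relay output $Y_3$ is constant.

*3) Joint coding:* In each channel use, every node sends a new block of $\ell$ observations uncoded. Across channel uses, the triples $(\mathbf S,Y',\mathbf W)$ are i.i.d. The noiseless links carry an SW code for the source blocks, with $(Y',\mathbf W)$ as decoder side information. By the choice of $d$, the error probability vanishes as the number of channel uses grows. Hence
$$\kappa_J(\mathcal N_\ell)\le1/\ell. \tag{12}$$

*4) Capacity analysis:* Since $Y_3$ is constant, $\mathcal N_\ell$ is a three-user MAC. Let $E$ be the indicator of $\{\mathbf X\in\mathcal D_\ell\}$ and $\alpha=\Pr(E=1)$. An asterisk on $H$, $I$ or $\Gamma$ denotes conditioning on $E=1$. By the MAC capacity theorem, some product distribution $P$ of $\mathbf X$ satisfies
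$$\begin{aligned}
c_{\mathcal N_\ell}(\mu)&\le\sum_k\lambda_k\big[2d+I(\mathbf X;Y'|\mathbf G_k)\big]\\
&\le\sum_k\lambda_k\big[2d+1+\alpha I^*(\mathbf X;L|\mathbf G_k)\big].
\end{aligned}\tag{13}$$

Pass to a subsequence of $\ell$ along which $\alpha$ converges. If $\alpha\to0$, then (13) is $o(\ell)$, because $I^*(\mathbf X;L|\mathbf G_k)\le\ell\log|\mathcal Z|$. Suppose instead that $\alpha$ is bounded away from zero. Total correlation is the minimal divergence to a product distribution, so
$$\Gamma^*(\mathbf X)\le D\big(P(\cdot|\mathcal D_\ell)\,\|\,P\big)=\log(1/\alpha)=O(1). \tag{14}$$

The indices $L_1,\dots,L_k$ are functions of $\mathbf T_k$. The remaining indices, denoted $L_{>k}$, are functions of $\mathbf T_4$. Therefore
$$\begin{aligned}
I^*(\mathbf X;L|\mathbf G_k)&\le I^*(\mathbf X;\mathbf T_k|\mathbf G_k)+H^*(L_{>k})-H^*(L_{>k}|\mathbf T_k,\mathbf X)\\
&\le I^*(\mathbf X;\mathbf T_k|\mathbf G_k)+H^*(L_{>k})-H^*(\mathbf T_4|\mathbf T_k,\mathbf X)+H^*(\mathbf T_4|L,\mathbf X).
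\end{aligned}$$
We bound the last three terms.

- The lengths of the indices give $H^*(L_{>k})\le\ell H(T_4|T_k,W)+o(\ell)$.
- Typicality of $\mathbf X$ gives $H^*(\mathbf T_4|\mathbf T_k,\mathbf X)=\ell H(T_4|T_k,Z)+o(\ell)$.
- Given $\mathbf X=\mathbf x\in\mathcal D_\ell$, one can draw $\mathbf W$ independently from $p(w|z)$ and decode $\mathbf T_4$ from $L$ with error probability at most $\sqrt{\epsilon_\ell}$. Hence $H^*(\mathbf T_4|L,\mathbf X)=o(\ell)$.

Since $H(T_4|T_k,W)-H(T_4|T_k,Z)=I(Z;T_4|T_k,W)$, we obtain
$$\sum_k\lambda_kI^*(\mathbf X;L|\mathbf G_k)\le\sum_k\lambda_kI^*(\mathbf X;\mathbf T_k|\mathbf G_k)+\ell\psi_T+o(\ell).$$
By (14), Lemma 2 applies with constant $Q$. In both cases, therefore, $c_{\mathcal N_\ell}(\mu)\le\ell(\varphi_T^*+\psi_T)+o(\ell)$ along the subsequence.

Together with (12), this bounds the infimum in (6) by $\varphi_T^*+\psi_T$ for every $T\in\mathscr T$. Lemma 1 completes the proof. ∎

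The variables $T$ can be eliminated when the side information is degraded. Let $\mathscr U_3$ be the set of $U\in\mathscr U$ that determine $W_3$, and define
$$\omega(\mu_1,\mu_2)=\sup_{U\in\mathscr U_3}\big[\mu_1H(S_1|U)+\mu_2H(S_2|U)\big].$$
Then $\omega(1,1)=H(S|W_3)-C(S_1;S_2|W_3)$, where $C(S_1;S_2|W_3)$ is Wyner's common information of $p(s_1,s_2|w_3)$, averaged over $w_3$.

**Theorem 2.** If $S-W_3-W$ is a Markov chain, then $\Phi(\mu)=\omega(\mu_1,\mu_2)$ and
$$\Pi=\sup_{\mu_1,\mu_2\ge0}\frac{\sigma_0(\mu_1,\mu_2)}{\omega(\mu_1,\mu_2)}\ \ge\ \frac{H(S|W)}{H(S|W_3)-C(S_1;S_2|W_3)}. \tag{15}$$
The inequality is an equality if the joint distribution is invariant under exchanging $S_1$ and $S_2$.

*Proof:* For $T_1=T_2=T_3=S$ and $U\in\mathscr U$, we have $\psi_T=0$ and
$$F_\mu(U,T)=\sum_k\lambda_kH(S|U,G_k)=\mu_1H(S_1|U)+\mu_2H(S_2|U).$$
Replacing $U$ by $(U,W_3)\in\mathscr U_3$ leaves this value unchanged. Hence $\varphi_T^*=\omega$ for this $T$, and $\Phi\le\omega$.

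Conversely, let $U\in\mathscr U_3$ and $T\in\mathscr T$. Given $W_3$, which $U$ determines, $W$ is independent of $(Z,U,T)$. Thus
$$I(Z;T_4|T_k,W)\ge H(S|T_k,W)\ge H(S|T_k,U,G_k).$$
Adding $I(Z;T_k|U,G_k)\ge I(S;T_k|U,G_k)$ gives $F_\mu(U,T)\ge\sum_k\lambda_kH(S|U,G_k)$. Hence $\Phi\ge\omega$. Now (4) and (7) give the equality in (15), and $\mu_1=\mu_2=1$ gives the inequality.

In the symmetric case, time sharing between $U$ and its mirror image shows that $\omega(\mu_1,\mu_2)\ge\frac{\mu_1+\mu_2}2\omega(1,1)$. Also $H(S_1|S_2,W)=H(S_2|S_1,W)\le\frac12H(S|W)$, so $\sigma_0(\mu_1,\mu_2)\le\frac{\mu_1+\mu_2}2H(S|W)$. Equal weights are therefore optimal. ∎

We next characterize when separation loses nothing, for a relay without side information.

**Theorem 3.** Let $W_3$ be constant. Then $\Pi=1$, that is, separation is optimal over every MARC, if and only if the following holds. For each $j\in\{1,2\}$ and each $\epsilon>0$ there is a $U$ with $S_1-U-S_2$ such that
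$$I(T';U)\le I(T';W)+\epsilon\quad\text{and}\quad I(T';U|S_j)\le I(T';W|S_j)+\epsilon \tag{16}$$
for every $T'$ satisfying $T'-S-(U,W)$.

*Proof:* Constant $T$ gives $\Phi(1,1,1)\le H(S|W)=\sigma(1,1,1)$, so $\Pi\ge1$. By (4), $\sigma=\sigma_0$ does not depend on $\mu_3$. By (6), $\Phi$ is nondecreasing in $\mu_3$. Hence $\Pi=1$ if and only if $\Phi\ge\sigma_0$ for all weights of the form
$$\mu_3=0,\qquad\mu_j=\theta\in[0,1],\qquad\mu_{3-j}=1.$$
Define
$$\Delta_0(T')=I(T';W)-I(T';U),\qquad\Delta_j(T')=I(T';W|S_j)-I(T';U|S_j).$$
For the above weights, $\lambda=(0,\theta,1-\theta)$, $G_2$ is constant, and $G_3=S_j$. Expanding the mutual informations with $Z=S$ gives
$$F_\mu(U,T)-\sigma_0=\theta\Delta_0(T_2)+(1-\theta)\big[\Delta_j(T_3)+H(S_j|T_3,W)\big]. \tag{17}$$
Under (16), this is at least $-\epsilon$ for every $T$, which proves sufficiency.

For necessity, take $\theta=1-\gamma$ with $0<\gamma<1$, and choose $U$ such that (17) is at least $-\gamma^2$ for every $T$. Taking $T_2$ constant and $T_3=(T',S_j)$ gives $\Delta_j(T')\ge-\gamma$. The bracket in (17) is at most $H(S)$, so taking $T_2=T_3=T'$ gives $(1-\gamma)\Delta_0(T')\ge-\gamma^2-\gamma H(S)$. For small enough $\gamma$, (16) follows. ∎

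In the MABRC the relay output cannot be made constant, since the relay must decode. The relay can then adapt its input to what it has received. The next theorem shows that this does not change the worst-case loss.

**Theorem 4.** If $W_3=W$, then $\Pi_B=\Pi$, and both are given by (15).

*Proof:* Identity (2) holds for the MABRC with $\sigma_0$ in place of $\sigma$. It therefore suffices to show that $\inf\kappa_Jc_{\mathcal N}(\mu_1,\mu_2)=\omega(\mu_1,\mu_2)$, where the infimum is over MABRCs. By symmetry, assume $\mu_1\ge\mu_2$.

*1) Lower bound for every channel:* Fix $U\in\mathscr U_3$ and a sequence of $(m,n)$ codes with vanishing error probability. Use one code repeatedly, as before, with time-sharing variable $\mathbf U$. This variable determines the block $\mathbf W_3=\mathbf W$ that is fed to the relay's encoder.

By Fano's inequality, both $I(\mathbf S_j;\mathbf Y|\mathbf U)$ and $I(\mathbf S_j;\mathbf Y_3|\mathbf U)$ are at least $mH(S_j|U)-o(m)$, for $j=1,2$. Draw the two codebooks independently from $p(\mathbf s_j|\mathbf u)$. Each receiver can then decode each message at these rates per block, treating the other codeword as noise. Hence $\kappa_Jc_{\mathcal N}\ge\omega$.

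*2) Channel construction:* Modify $\mathcal N_\ell$ as follows. Let $E$ indicate that $\mathbf X$ is typical. Set $Y'=(\mathbf X_1,\mathbf X_2)$ if $E=1$, and erase it otherwise. Define the links of $d=o(\ell)$ bits as before, and set $Y_3=Y$. The two receivers hold the same data, so (12) still holds.

*3) Capacity analysis:* Consider a channel code of length $n$ with independent messages $M_1,M_2$. The output sequence is a function of the messages. Therefore, as in [17],
$$H(\mathbf Y)=I(M_1;\mathbf Y)+I(M_2;\mathbf Y|M_1)\le H(\mathbf Y|M_2)+H(\mathbf Y|M_1).$$
Let $t$ be a uniform time index and $Q=(t,\mathbf Y^{<t})$. Let $\mathbf X$, $Y$ and $E$ refer to time $t$. Then
$$H(Y|Q)\le H(Y|\mathbf X_2,Q)+H(Y|\mathbf X_1,Q). \tag{18}$$
Up to Fano terms, $R_1+R_2\le H(Y|Q)$ and $R_1\le H(Y|\mathbf X_2,Q)$. For each $\ell$ we can therefore choose a code for which
$$c_{\mathcal N_\ell}(\mu_1,\mu_2)\le\mu_2H(Y|Q)+(\mu_1-\mu_2)H(Y|\mathbf X_2,Q)+1. \tag{19}$$
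With $\alpha$ and the asterisk as before,
$$\alpha H^*(\mathbf X_1,\mathbf X_2|Q)\le H(Y|Q)\le\alpha H^*(\mathbf X_1,\mathbf X_2|Q)+2d+1,$$
$$H(Y|\mathbf X_j,Q)\le\alpha H^*(\mathbf X_{3-j}|\mathbf X_j,Q)+2d+1,\qquad j=1,2.$$
Substituting in (18) gives $\alpha I^*(\mathbf X_1;\mathbf X_2|Q)\le4d+2$. Since $\mathbf X_3$ is a function of $Q$, this says that $\alpha\Gamma^*(\mathbf X|Q)=o(\ell)$.

Pass to a subsequence along which $\alpha$ converges. If $\alpha\to0$, the right side of (19) is $o(\ell)$. Otherwise Lemma 2, with $\mu_3=0$ and $T_1=T_2=T_3=S$, bounds it by $\ell\,\omega(\mu_1,\mu_2)+o(\ell)$. Combining this with (12) completes the proof. ∎

## V. Discussion

*Remark 1.* In (5), $U$ represents the choice made by the channel code, which must use independent inputs that still pass the typicality test. The variables $T$ represent the choice made by the channel, which must let the destination recover $S$ while revealing as little as possible about those inputs. The pairs $(U,G_k)$ play the role of a chain of eavesdroppers, which explains the resemblance to the leakage expressions of [14]–[16]. Here the eavesdroppers are not given in advance, and one channel must work against every input distribution. Lemmas 1 and 2 provide this.

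*Remark 2.* For a MAC without side information, the inequality $\kappa_Jc_{\mathcal N}\ge\omega$ is essentially the lossless case of [10, Thm. 4]. Thm. 1 extends it to arbitrary side information at the relay and the destination. It also shows that, for every source and every weight, the constant cannot be improved.

The constant $\Phi(\mu)$ can be evaluated to any prescribed accuracy. The proof of Lemma 1 restricts $U$ to a finite grid with a uniform error. For fixed $U$, $F_\mu$ is a constant plus a sum of expectations of continuous functions of the posteriors $p_{Z|T_k}$, $k=1,2,3$. Carathéodory's theorem, applied layer by layer, then allows $|\mathcal T_k|\le(|\mathcal Z|+1)^k$.

*Remark 3.* Consider the sources of [2, Sec. III], which are uniform on $\{(0,0),(0,1),(1,1)\}$, without side information. They are symmetric after relabeling $S_2$.

A product p.m.f. on this support is concentrated on the row $\{S_1=0\}$ or on the column $\{S_2=1\}$. Merging values of $U$ of the same kind preserves conditional independence and does not decrease $H(S|U)$, so $U$ may be taken binary. Then $H(S|U)$ is a concave function of $\Pr(U=\text{row}\,|\,S=(0,1))$, symmetric about $1/2$. Its maximum is $h(1/3)=\log3-2/3$. By Thm. 2,
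$$\Pi=\frac{\log3}{\log3-2/3}\approx1.726,$$
compared with $(\log3)/1.5\approx1.057$ for the channel of [2]. Since $W_3$ is constant, the channels $\mathcal N_\ell$ have a trivial relay input. The same value is therefore the worst case over the semi-orthogonal MARCs of [2].

*Remark 4.* Choosing $U$ constant, or $p(u|s)=p(w|s)$, in Thm. 3 recovers the two conditions of [8]. The following proposition shows that the criterion goes beyond them.

**Proposition 2.** Let $S$ be as in Remark 3 and let $W_3$ be constant. Let $W=S$ with probability $1-e$, and let $W$ be an erasure otherwise, independently of $S$, where $0<e\le1$. Then separation is optimal over every MARC if and only if $e\le1/3$.

*Proof:* We work in nats. Here $I(T';W)=(1-e)I(T';S)$, and the same identity holds conditioned on $S_j$. Let $f(s)=1-s_1-s_2\in\{1,0,-1\}$. Let $g(y)=\sup_t(ty-\ln\cosh t)$, which is the divergence of a $\pm1$ variable with mean $y$ from a uniform one.

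Suppose $e\le1/3$. Take $U\in\{\pm1\}$ with $\mathbb E[U|S]=f(S)$. Each value of $U$ determines one of the sources, so $S_1-U-S_2$. We use the inequality
$$\tfrac13\big(1+2\cosh\tfrac{3t}2\big)\le(\cosh t)^{3/2}.$$
With $x=\cosh(t/2)\ge1$, it follows from
$$9(2x^2-1)^3-(8x^3-6x+1)^2=2(x-1)^2(4x^4+8x^3+6x^2-4x-5)\ge0.$$
The variational formula for divergence now gives, for every p.m.f. $q$ on the support of $S$,
$$\tfrac{3t}2\,\mathbb E_qf\le D(q\|p_S)+\tfrac32\ln\cosh t.$$
Hence $g(\mathbb E_qf)\le\frac23D(q\|p_S)$. Averaging over $q=p_{S|T'}$ yields $I(T';U)\le\frac23I(T';S)\le I(T';W)$.

Given $S_j$, either $S$ is determined, or the channel from $S$ to $U$ is a Z-channel with crossover probability $1/2$. This Z-channel is a degraded version of an erasure channel with erasure probability $1/2$. Thus $I(T';U|S_j)\le\frac12I(T';S|S_j)\le I(T';W|S_j)$, and (16) holds.

Suppose $e>1/3$. Take $T'\in\{\pm1\}$ with $\mathbb E[T'|S]=\gamma f(S)$, so that $I(T';W)=\frac23(1-e)g(\gamma)$. Let $U$ be any variable with $S_1-U-S_2$. On the support of each $p_{S|U}$ the function $f$ does not change sign, so $\mathbb E\big|\mathbb E[f|U]\big|=\mathbb E|f|=2/3$. Since $g$ is even and convex, $I(T';U)\ge g(2\gamma/3)$.

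As $g(y)\sim y^2/2$ near zero, a small fixed $\gamma>0$ makes $g(2\gamma/3)-\frac23(1-e)g(\gamma)$ positive. This gap does not depend on $U$, so (16) fails for small $\epsilon$. ∎

For $e>0$, no variable generated from $W$ alone makes these sources conditionally independent. Indeed, any value that it can take after an erasure leaves all three source pairs possible. So Proposition 2 cannot be obtained by conditioning on a degraded version of the side information.

*Remark 5.* The location of the side information matters. Let $S_1,S_2$ be independent uniform bits, and let the side information be $S_1\oplus S_2$ observed through a binary symmetric channel with crossover probability $\beta\in(0,1/2)$. Given this observation, the sources are doubly symmetric. Their Wyner common information is $1+h(\beta)-2h(a)$, where $a=(1-\sqrt{1-2\beta})/2$ [11]. Thms. 2 and 3 give:

| Side information held by | $\Pi$ | Value at $\beta=1/4$ |
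|---|---|---|
| Neither node | $1$ | $1$ |
| Destination only | $1$ | $1$ |
| Relay and destination | $\dfrac{1+h(\beta)}{2h(a)}$ | $1.507$ |
| Relay only | $\dfrac1{h(a)}$ | $1.664$ |

The last two losses grow without bound as $\beta\to0$. Thus, giving the relay a copy of what the destination already knows can change separation from optimal over every channel to arbitrarily inefficient over some channels, even for independent sources.

*Remark 6.* The decode-and-forward scheme of [4, Thm. 1] is separate in a wider, operational sense, since the relay uses $W_3$ to decode the sources. Allowing it as an alternative in the definition of $\kappa_S$ does not change (7). It cannot increase the loss, and its conditions cannot hold on the channels of Thm. 1, whose relay output is constant. We make no claim about general operational separation with joint decoding at the destination. Also, the alphabets of our channels grow with $\ell$, so for channels of a prescribed size (7) is only an upper bound on the loss.

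## VI. Conclusions

We determined the worst-case loss of informational separation for lossless transmission of finite-alphabet memoryless sources over MARCs, with arbitrary side information at the relay and the destination. For degraded side information, and for MABRCs with common side information, the loss is governed by a weighted form of Wyner's conditional common information. For a relay without side information, separation is optimal over every channel exactly when the less-noisy condition (16) holds. The worst-case loss for MABRCs whose receivers have different side information is not settled here.
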